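# A Short Proof of the Grid Embedding of Earth Mover Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the Indyk–Thaper bound for embedding the Earth Mover Distance (EMD) into $\ell_1$. The bound concerns equal-size point sets in a fixed dimension, with interpoint distances between $1$ and $\Delta$, where $\Delta\ge2$. It says that weighted histograms on randomly shifted grids contract EMD by at most a constant factor for every shift, and expand it by $O(\log\Delta)$ in expectation.

The proof deletes one pair of points at a time. It uses two facts about histograms: two points in the same cell cancel, and two $s$-point histograms with disjoint supports are at distance $2s$. No outside result is needed.

## 1 Introduction

The Earth Mover Distance between two point sets of equal size is the least total length of a perfect matching between them. It is a standard way to compare images [RTG00], but it is expensive to search under. Indyk and Thaper [IT03] therefore replaced each set $P$ by a sparse vector $f(P)$ of grid histograms. Their main result answers two questions:

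- How much smaller than EMD can $\|f(P)-f(Q)\|_1$ be? (Their Lemma 1.)
- How much larger can it be, on average over the shift of the grids? (Their Lemma 2.)

The triangle inequality reduces the second question to single points. The work lies in the first, where a cheap matching must be obtained from the histograms. We know of three approaches to it.

1. *Scale by scale.* One matches as much as possible inside the finest cells and passes the remainder to the next grid. One then identifies what remains in each cell with the imbalance of that cell, deduces how much is matched at each scale, and sums the costs. This is the proof in [IT03]. See [WB19, Proposition 1] and [CNR24, Theorem 2.2] for versions for measures, and [And15] for a recursive treatment.
2. *Through a tree.* One turns the grids into a tree metric [Bar96, CCG+98] and embeds EMD over the tree into $\ell_1$ [Cha02, KT02]. The latter step has an exact formula, which rests on finding a matching that crosses each tree edge only as often as the imbalance requires [Klo15, KGBW19, MV21]. The shortest version we know, and the closest to this paper, is the bottom-up greedy argument of Kriege, Giscard and Wilson [KGW16, Theorem 2].
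3. *By duality.* One expands a Lipschitz test function along the hierarchy of cells (cf. [EM12]). The calculation is brief, but it relies on Kantorovich–Rubinstein duality and, for matchings, on the integrality of the assignment polytope.

In this paper we prove both lemmas with explicit constants and without these steps. The proof keeps no count of unmatched points or of edges crossing a cell, and it uses neither a tree formula nor duality. Common points of $P$ and $Q$ need no separate treatment, and neither do pairs separated by the coarsest grid.

In dimension $k\le4$ the grids are exactly those of [IT03], whose proof is written for $k=2$. For $k\ge5$ we add $O(\log k)$ finer grids. Section 2.1 shows that some finer grids are then necessary.

**Our techniques.** Because the grids are nested, there is a pair $p\in P$, $q\in Q$ such that

> every grid either puts $p$ and $q$ in the same cell, or separates all of $P$ from all of $Q$.

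In both cases the effect of deleting $p$ and $q$ is immediate. So the difference of two overlapping histograms, which the first two approaches must relate to a matching, is never evaluated.

Only this way of proving the first lemma is offered as a contribution. The embedding and its distortion bound are due to [IT03], building on [Cha02]. Unwinding our induction gives the familiar greedy matching, and the identity for disjoint histograms appears in [IT03] for the finest grid. Our proof of the second lemma is the standard linearity argument (cf. [MV21, Proposition 4.1]). We have not seen the induction in print, although an argument this short may be folklore.

**Other embeddings and lower bounds.** For probability measures on the planar $\Delta\times\Delta$ grid, Naor and Schechtman [NS07] obtained distortion $O(\log\Delta)$ with a different, Fourier-analytic map. Gartland and Ostrovskii [GO26] showed that this order is optimal. See [GORY26] for grids of higher dimension.

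## 2 The embedding

Logarithms are to base 2. Let $P,Q$ be sets or multisets of $s$ points each in $\mathbb R^k$, not necessarily disjoint. Let $D(P,Q)$ be the minimum of $\sum_{(p,q)\in M}\|p-q\|_2$ over perfect matchings $M$ between them.

Fix powers of two $\eta\le\Delta$ such that
$$\eta\le\|x-y\|_\infty\le\Delta\qquad\text{for all distinct }x,y\in P\cup Q. \tag{1}$$
The normalization in [IT03] is that Euclidean distances lie in $[1,\Delta]$. In that case we round $\Delta$ up to a power of two and take $\eta$ to be the largest power of two not exceeding $\min(1/2,1/\sqrt k)$. Then (1) holds, and $\eta=1/2$ for $k\le4$.

Choose a shift $t$ uniformly from $[0,\Delta)^k$. For each of the $L=1+\log(\Delta/\eta)$ integers $i$ with $\eta\le2^i\le\Delta$, let $G_i$ be the grid with cells
$$t+2^i\bigl(z+[0,1)^k\bigr),\qquad z\in\mathbb Z^k .$$
Let $v_i(P)$ list the number of points of $P$ in each cell of $G_i$, and let $f(P)$ be the concatenation of the vectors $2^iv_i(P)$. Then $f(P)$ has at most $sL$ nonzero entries, and
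$$\|f(P)-f(Q)\|_1=\sum_i2^i\,\|v_i(P)-v_i(Q)\|_1 .$$

A grid *cuts* a pair of points if it puts them in different cells. For single points the distance above is
$$\rho(p,q):=\|f(\{p\})-f(\{q\})\|_1=2\sum_{i:\ G_i\text{ cuts }(p,q)}2^i .$$

**Lemma 1.** *Under (1), for every shift, $D(P,Q)\le\sqrt k\,\|f(P)-f(Q)\|_1$.*

**Proof.** We use induction on $s$, the case $s=0$ being trivial. Choose $(p,q)\in P\times Q$ cut by the fewest grids. The grids are nested, so those cutting any given pair are the $j$ finest, for some $j$. Hence a grid that cuts $(p,q)$ cuts every pair in $P\times Q$.

Delete $p$ from $P$ and $q$ from $Q$ (one copy each), obtaining $P'$ and $Q'$.

- If $G_i$ does not cut $(p,q)$, then $v_i(P)-v_i(Q)$ does not change.
- If it does, then $v_i(P)$ and $v_i(Q)$ have disjoint supports, so their distance falls from $2s$ to $2s-2$.

Therefore
$$\|f(P)-f(Q)\|_1=\rho(p,q)+\|f(P')-f(Q')\|_1. \tag{2}$$

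Next, $\rho(p,q)\ge\|p-q\|_\infty\ge\|p-q\|_2/\sqrt k$. Indeed, if $p\ne q$, then by (1) some grid has $2^i\le\|p-q\|_\infty<2\cdot2^i$, and that grid cuts $(p,q)$. By the induction hypothesis and (2),
$$D(P,Q)\le\|p-q\|_2+D(P',Q')\le\sqrt k\,\|f(P)-f(Q)\|_1.\qquad\square$$

**Lemma 2.** *For fixed $P,Q$, we have $\mathbb E\,\|f(P)-f(Q)\|_1\le2\sqrt k\,L\cdot D(P,Q)$.*

**Proof.** Each coordinate of $t$ is uniform modulo $2^i$. So $G_i$ separates two points $p,q$ in coordinate $j$ with probability at most $|p_j-q_j|/2^i$, and cuts them with probability at most $\|p-q\|_1/2^i$. Hence
$$\mathbb E\,\rho(p,q)\le2L\|p-q\|_1\le2\sqrt k\,L\,\|p-q\|_2 .$$
Fix a matching $M$ attaining $D(P,Q)$. Since $f(P)=\sum_{p\in P}f(\{p\})$, and likewise for $Q$, the triangle inequality gives
$$\|f(P)-f(Q)\|_1\le\sum_{(p,q)\in M}\rho(p,q). \tag{3}$$
Take expectations. $\square$

With the choice of $\eta$ made after (1), the two lemmas give the result of [IT03].

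**Theorem 1.** *Let $\Delta\ge2$ be a power of two. Let $P,Q$ be finite multisets of equal size in $\mathbb R^k$, with distinct points of $P\cup Q$ at Euclidean distance between $1$ and $\Delta$. Then*
$$\|f(P)-f(Q)\|_1\ge D(P,Q)/\sqrt k\quad\text{for every shift,}$$
$$\mathbb E\,\|f(P)-f(Q)\|_1\le2\sqrt k\,\bigl(\log\Delta+\tfrac12\log k+2\bigr)\,D(P,Q).$$
*In particular, for fixed $k$ the distortion, with expansion measured in expectation, is $O(\log\Delta)$.*

### 2.1 Scope of the argument

The following remarks are not needed for Theorem 1.

**Dimension.** For $k\ge5$ one cannot in general stop at side $1/2$. The points $0$ and $(1,\dots,1)/\sqrt k$ are at distance 1, but differ by less than $1/2$ in every coordinate. With positive probability they share a cell of side $1/2$, and hence every coarser cell, so their images coincide.

For points of $\{1,\dots,\Delta\}^k$, however, (1) holds with $\eta=1/2$ in every dimension. The lemmas then give distortion $2k(\log\Delta+2)$, which is the $O(k\log\Delta)$ bound indicated in the introduction of [IT03].

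**Removing the randomness.** Suppose all points come from a fixed finite set satisfying (1). The shifts then produce finitely many different maps $f$. Concatenate them, each multiplied by its probability. The resulting distance is $\mathbb E\,\|f(P)-f(Q)\|_1$, so this deterministic embedding has distortion at most $2kL$.

**Weighted points.** Let $P,Q$ be finite sets satisfying (1), with positive real weights of the same total $s$. Let $D$ be the minimum transportation cost, and let the histograms record weight. Both lemmas hold with the same constants.

In Lemma 1, choose $(p,q)$ as before and remove from each point the smaller of their two weights, say $m$. Disjoint histograms go from distance $2s$ to $2s-2m$, so (2) holds with $m\rho(p,q)$ in place of $\rho(p,q)$. Also $D(P,Q)\le m\|p-q\|_2+D(P',Q')$. At least one point disappears, so we can induct on the total number of points. In Lemma 2, weight each term of (3) by the mass that an optimal plan sends from $p$ to $q$.

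## 3 Conclusions

Both distortion bounds reduce to single points. The triangle inequality gives one reduction, and deleting a pair cut by the fewest grids gives the other.

Iterating (2), and noting that (3) holds for every perfect matching, also yields
$$\|f(P)-f(Q)\|_1=\min_M\sum_{(p,q)\in M}\rho(p,q).$$
This is the known formula for EMD over the tree of cells [Cha02, Klo15, KGW16]. The tree approach takes it as an ingredient, while here it is a by-product.
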